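# Dynamic Pricing with Selfish Users: The Exponential Cost of Weight-Monotone Stationary Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dynamic pricing brings interfering users to an ε-stationary solution of a nonconvex weighted sum-utility problem after polynomially many price exchanges. We ask whether this guarantee survives one more requirement: a user who raises its own weight should not lose utility. Without this property, no payments can make the users declare their weights truthfully. Let $k$ users choose their weights among $m$ values. We prove that: i) for smooth utilities on compact convex sets, an algorithm that sees the utilities only through price exchanges needs $0.7m^k-1$ of them in the worst case, while $m^k$ times the usual polynomial bound suffices; ii) for single-antenna sum-rate maximization with $m=2$, polynomially bounded data and inverse-polynomial ε, polynomial time is impossible unless NP = RP, and the base in $2^k$ is optimal under the randomized Strong Exponential Time Hypothesis; and iii) unless NP = RP, one user who can misreport its cross gains already rules out polynomial-time truthful pricing for that problem.

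## I. INTRODUCTION

The users of an interference network compete for rate, and a designer usually arbitrates by maximizing a weighted sum of their utilities. For Shannon rates this problem is NP-hard [1], so practical methods settle for stationary solutions. Scutari, Palomar, Facchinei and Pang [2] showed how to reach one by simultaneous best responses to interference prices. Their Distributed Dynamic Pricing Algorithm (DDPA) covers general smooth utilities and MIMO Interference Channels (ICs). It was extended in [3], and polynomial iteration bounds for schemes of this kind appear in [4].

The weights in [2] are given. If they express urgency or willingness to pay, they have to be declared by the users. It is then natural to try to improve the DDPA by turning its prices into payments that reward honest declarations. A necessary condition is *monotonicity*: raising one's own weight must not lower one's own rate [5], [6]. Global maximizers are monotone, but stationary solutions need not be. Earlier work leaves the following picture.

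– **Efficient outcomes**: Groves payments [7] and related schemes align incentives when the network can reach the social optimum [8], [9]. Dual prices alone do not ensure truthful reports [10].

– **Approximately efficient outcomes**: Groves payments generally fail when attached to a suboptimal algorithm [11], and truthfulness can make approximation intractable when users have many private parameters [12]. With one private parameter per user, black-box transformations that preserve the approximation ratio are impossible [13]; see also [14].

– **Stationary outcomes**: These lower bounds do not apply, because a stationary solution need not meet any approximation ratio. We know of no published bound for this case.

We determine the worst-case cost of monotone stationary solutions up to polynomial factors. With $k$ selfish users and $m$ weight levels: i) in the model of [2] with compact strategy sets, about $m^k$ price exchanges are necessary and sufficient; ii) for single-antenna ICs with $m=2$, unless NP = RP, every deterministic polynomial-time method has a network on which doubling a user's weight cuts its rate from at least 0.4 nat to almost zero, and randomized methods cannot be nearly monotone either; and iii) under the same assumption, a single user who can falsify the gains behind its prices defeats every polynomial-time payment scheme.

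Section II sets up the model. Section III treats general utilities, and Section IV treats SISO and MIMO rates. Section V gives a small example, and Section VI concludes. The proofs of the propositions and theorems are in the Appendix.

## II. PROBLEM FORMULATION

User $q\in\{1,\dots,Q\}$ chooses $\mathbf x_q\in\mathcal K_q$ and has utility $u_q(\mathbf x)$, the negative of the cost in [2]. With $\mathcal K=\prod_q\mathcal K_q$, the social problem is

$$\underset{\mathbf x\in\mathcal K}{\text{maximize}}\quad U_{\mathbf w}(\mathbf x)\triangleq\sum_{q=1}^Q w_q\,u_q(\mathbf x).\tag{1}$$

*Assumption 1:* Each $\mathcal K_q$ is compact and convex. Each $u_q$ is twice continuously differentiable on $\mathcal K$ and concave in $\mathbf x_q$. □

A point $\mathbf x\in\mathcal K$ is *ε-stationary* for $\mathbf w$ if

$$\nabla U_{\mathbf w}(\mathbf x)^T(\mathbf x'-\mathbf x)\le\varepsilon\qquad\forall\,\mathbf x'\in\mathcal K.\tag{2}$$

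Users $1,\dots,k$ are *selfish*, and each declares a weight in $\{1,\dots,m\}$. The other weights are fixed, positive and known, so we identify $\mathbf w$ with an element of $\mathcal W=\{1,\dots,m\}^k$. Two elements of $\mathcal W$ are *adjacent* if they differ in one entry.

A *selection* is a possibly random map $\mathbf w\mapsto\mathbf x(\mathbf w)$. It is ε-stationary if $\mathbf x(\mathbf w)$ always satisfies (2). It is *δ-monotone* if

$$\mathbb E\,u_q(\mathbf x(\mathbf w'))\ge\mathbb E\,u_q(\mathbf x(\mathbf w))-\delta$$

whenever $\mathbf w'$ is obtained from $\mathbf w$ by raising $w_q$ alone. It is *δ-truthful* if there are payments $t_q$ such that

$$\mathbb E[w_qu_q(\mathbf x(\mathbf w))-t_q(\mathbf w)]\ge\mathbb E[w_qu_q(\mathbf x(\mathbf w'))-t_q(\mathbf w')]-\delta\tag{3}$$

whenever $\mathbf w$ and $\mathbf w'$ differ in entry $q$ only. Adding (3) to its copy with $\mathbf w$ and $\mathbf w'$ exchanged shows that a δ-truthful selection is 2δ-monotone. Lower bounds for monotone selections therefore cover all payment rules.

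Our main instance of (1) is the single-carrier SISO IC, with powers $\mathbf p\in[0,1]^Q$, gains $g_{qr}\ge0$, and utilities

$$r_q(\mathbf p)=\ln\Big(1+\frac{g_{qq}p_q}{1+I_q}\Big),\qquad I_q=\sum_{r\ne q}g_{qr}p_r.\tag{4}$$

This is the one-carrier, one-antenna case of both sum-rate problems in [2].

## III. MONOTONE DYNAMIC PRICING

### A. A first look: Why should monotonicity be expensive?

Stationarity can be checked at one weight vector, whereas monotonicity ties different weight vectors together. Suppose that the stationary solutions are of two kinds, good for all selfish users or bad for all of them. Suppose also that, for one weight vector, all stationary solutions are good. Raise the weights one at a time. The user who has just moved must not lose, so the output stays good for everybody, all the way to $(m,\dots,m)$.

This propagation argument is used by Chawla, Immorlica and Lucier [13, Claim 3.3], where an approximation guarantee forces the first outcome. We make stationarity alone force it. The first weight vector spells out the location of a good solution, and the prices lead there. At $(m,\dots,m)$ that hint is gone, but the good solution is still compulsory. The main task is to exclude every other stationary point at the first weight vector, including saddle points.

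### B. Matching bounds on the number of price exchanges

In one *round*, an algorithm picks $\mathbf x\in\mathcal K$ and learns $u_q(\mathbf x)$, $\nabla u_q(\mathbf x)$ and the whole function $u_q(\cdot,\mathbf x_{-q})$ for every $q$. These unweighted data are reported faithfully. They determine, for any $\mathbf w$, the prices $\boldsymbol\pi_q=\sum_{r\ne q}w_r\nabla_{\mathbf x_q}u_r(\mathbf x)$ and the DDPA update of [2],

$$\widehat{\mathbf x}_q(\mathbf x;\mathbf w)=\underset{\mathbf v\in\mathcal K_q}{\operatorname{argmax}}\Big\{w_qu_q(\mathbf v,\mathbf x_{-q})+\boldsymbol\pi_q^T\mathbf v-\frac\tau2\|\mathbf v-\mathbf x_q\|^2\Big\}.$$

Let $D>0$ bound the diameter of $\mathcal K$. Uniformly over $\mathcal W$, let Δ bound $\max U_{\mathbf w}-\min U_{\mathbf w}$, and let $L\ge\varepsilon/D^2$ bound the Lipschitz constants of $\nabla U_{\mathbf w}$ and of every $w_q\nabla u_q$. We first record the cooperative benchmark, a standard estimate (cf. [4]).

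*Proposition 1: Let Assumption 1 hold, $\varepsilon>0$ and $\tau=L$. If $\mathbf x$ is not ε-stationary for $\mathbf w$, the DDPA update increases $U_{\mathbf w}$ by at least $\varepsilon^2/(4LD^2)$. Hence the DDPA finds an ε-stationary point within $T\triangleq1+\lfloor4LD^2\Delta/\varepsilon^2\rfloor$ rounds.* □

To obtain truthfulness, a coordinator can keep one DDPA iterate $\mathbf X(\mathbf w)$ for every possible declaration and let adjacent runs adopt each other's points. This follows the principle of optimizing over one's own range [11], with the payments of [7].

---

**Algorithm 1: Truthful Dynamic Pricing**

**Data**: $\varepsilon>0$, $\delta\ge0$, $\tau=L$, $\mathbf x^{(0)}\in\mathcal K$. Spend a round at $\mathbf x^{(0)}$ and set $\mathbf X(\mathbf w)=\mathbf x^{(0)}$ for all $\mathbf w$.

**(S.1)**: While some $\mathbf X(\mathbf w)$ is not ε-stationary for $\mathbf w$, replace it by $\widehat{\mathbf x}(\mathbf X(\mathbf w);\mathbf w)$ and spend a round at the new point.

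**(S.2)**: If $U_{\mathbf w}(\mathbf X(\mathbf w'))>U_{\mathbf w}(\mathbf X(\mathbf w))+\delta$ for some adjacent $\mathbf w,\mathbf w'$, set $\mathbf X(\mathbf w)\leftarrow\mathbf X(\mathbf w')$ and return to (S.1).

**(S.3)**: Read the declared $\mathbf w$. Output $\mathbf X(\mathbf w)$ and the payments $t_q(\mathbf w)=-\sum_{r\ne q}w_ru_r(\mathbf X(\mathbf w))$.

---

*Theorem 2: Under Assumption 1, Algorithm 1 stops after at most $m^kT$ rounds and defines an ε-stationary, δ-truthful selection. This includes $\delta=0$. For $\delta>0$, it needs $O(m^k\,km\,(T+\Delta/\delta))$ updates and tests in total.* □

The factor $m^k$ cannot be avoided, even if only the output for the declared weights is requested.

*Theorem 3: For all $k\ge1$ and $m\ge2$ there is a family of problems (1) with $Q=k+1$, satisfying Assumption 1 with common bounds $L,D,\Delta$ polynomial in $k$ and $m$, for which the following holds. Suppose that a possibly randomized algorithm, given $\mathbf w$, learns about the problem only through at most $R$ rounds. If its outputs form a $\frac1{40}$-stationary, 1-monotone selection on every problem of the family, then*

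$$R\ge0.7\,m^k-1.\qquad\square$$

On this family $T$ is polynomial in $k$ and $m$, so Theorems 2 and 3 agree up to a polynomial factor. No complexity assumption is involved.

## IV. LOWER BOUNDS FOR SISO AND MIMO PROBLEMS

### A. Main results

Theorem 3 hides information in an artificial utility. We now show that the same obstruction occurs for Shannon rates, even when a central node knows all the channels. The lower bounds are stated for (4), so they bind any method for general frequency-selective or MIMO ICs.

Let the *size* $B$ of an instance be the largest of $Q$, $1/\varepsilon$, the weights, the gains and the bit length of the input. The bound $T$ of Proposition 1 is polynomial in $B$.

The randomized Strong Exponential Time Hypothesis (SETH) says that for every $\beta>0$ there is an $\ell$ such that no bounded-error algorithm decides $\ell$-SAT on $k$ variables in time $O(2^{(1-\beta)k})$.

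*Theorem 4: Let $m=2$. Consider an algorithm that returns an ε-stationary point for every network (4), every $\varepsilon>0$ and every declaration. Suppose that it has one of the following properties.*

*(a) It is deterministic and, for some fixed integer $a\ge0$, a selfish user who alone raises its weight from 1 to 2 never falls from a rate of at least $0.4$ to a rate of at most $0.1\,Q^{-a}$.*

*(b) It is possibly randomized, and its selection is $\frac1{10k}$-monotone.*

*If it runs in time $B^{O(1)}$, then NP = RP. If it runs in time $2^{(1-\beta)k}B^{O(1)}$ for some $\beta>0$, then randomized SETH is false. Conversely, Algorithm 1 with $\delta=\frac1{20k}$ has both properties and can be implemented in time $2^kB^{O(1)}$.* □

One private bit per user is thus enough for intractability. This does not follow from the hardness of global optimization, since monotone stationary solutions need not be optimal. Indeed, for $k=O(\log Q)$ Algorithm 1 runs in polynomial time.

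A receiver computes its prices from its incoming cross gains, so it may also cheat by misreporting these. In that setting δ-truthfulness is defined as in (3): no false report increases the user's expected true rate minus payment by more than δ.

*Theorem 5: In (4), let all data be public except the incoming cross gains of one user of weight 1. Unless NP = RP, no randomized algorithm running in time $B^{O(1)}$ always returns an ε-stationary point of the reported network and is $\frac1{20}$-truthful, whatever the payments.* □

### B. The hard networks

Let Φ be a formula in conjunctive normal form (CNF) with α nonempty clauses. We use the graph of [15]. It has one vertex for each clause and each assignment of that clause's variables that satisfies it. Two vertices are joined, written $u\sim v$, if they disagree on a variable. Let $V$ be the vertex set and $n=|V|\ge\alpha$.

An independent set has at most one vertex per clause. If Φ has exactly one satisfying assignment $\mathbf z$, the vertices that agree with $\mathbf z$ therefore form the only independent set $S$ of size α. Encoding independent sets by interference goes back to [1]. We add a jammer that switches off only when $S$ is active.

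Given $k\ge1$, an integer $G\ge100nk$ and thresholds $b_v$ with $|b_v|\le2k/\alpha$, set

$$\Lambda=10kG,\quad M=40n\Lambda,\quad C=(n+1)M,\quad\omega=\frac1{16\alpha G^2},\quad\lambda=\frac{18C^2}\omega.$$

For $\mathbf x=(s,\mathbf y)\in[0,1]\times[0,1]^V$, define

$$F(s,\mathbf y)=\Lambda(1-s)\Big(\sum_vy_v-\alpha+\frac12\Big)-M\sum_{\{u,v\}:\,u\sim v}y_uy_v+\frac1{G^2}\sum_vb_vy_v.$$

Up to a constant, $F=\sum_jc_jx_j-\sum_{j<l}J_{jl}x_jx_l$, where $J$ is symmetric with zero diagonal and $0\le c_j,J_{jl}\le M$.

The network has $Q=n+k+2$ links. All gains not listed are zero.

– **Core links**: There are $n+1$ of them, with powers $x_j$. The one with power $s$ is the jammer. Link $j$ has weight $\lambda^3$, direct gain $\lambda^{-2}$, and gain $J_{jl}/(2\lambda)$ from core link $l$.

– **Toll link**: It has weight $2\lambda^3$, direct gain 1, and gain $(\lambda-c_j)/\lambda^3$ from core link $j$.

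– **Selfish links**: Link $i\le k$ has weight $w_i\in\{1,2\}$, direct gain 1, and interference $I_i=Gs+\sum_v\gamma_{iv}y_v$, where $0\le\gamma_{iv}\le1/\alpha$.

Put $\eta=\omega/(8Q^2\lambda^3G^2)$ and $\varepsilon=\eta^2$. Let $\mathbf p^\star$ be the point with $s=0$, $\mathbf y=\mathbf 1_S$, and full power on the toll and selfish links. Call $\mathbf p$ *open* if $\|\mathbf p-\mathbf p^\star\|_\infty\le\eta$, and *jammed* if $s>1/2$. Rounding an open point reveals $S$ and hence $\mathbf z$. Finally, let

$$\rho_v=\sum_{i=1}^kw_i\gamma_{iv}\le\frac{2k}\alpha.$$

*Proposition 6: Suppose that Φ has exactly one satisfying assignment. Then:*

*(a) Every ε-stationary point is open or jammed.*

*(b) If $\rho_v\le b_v-\frac1{4\alpha}$ for all $v\in S$ and $\rho_v\ge b_v+\frac1{4\alpha}$ for all $v\notin S$, every ε-stationary point is open.*

*(c) The rate of selfish link $i$ is at most $2/G$ at jammed points. At open points it is within ω of*

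$$\bar r_i\triangleq\ln\Big(1+\frac1{1+\sum_{v\in S}\gamma_{iv}}\Big)\ge\ln\frac32.\qquad\square$$

## V. A FOUR-LINK EXAMPLE

For the DDPA itself, the loss of rate can be exhibited without any complexity assumption. Let Φ consist of one negated variable, and take $k=n=\alpha=1$, $\gamma_{1v}=1$, $b_v=5/4$ and any integer $G\ge100$. Start the DDPA with $\tau=L$ at $s=1$, $y_v=0$ and full power on the other two links. Stop at the first ε-stationary iterate.

If $w_1=1$, Proposition 6(b) applies, so the selfish user ends with a rate above $0.4$.

If $w_1=2$, formulas (5)–(7) of the Appendix give, at the starting point,

$$\partial_sU\ge4G-\frac\omega2>0,\qquad\partial_{y_v}U\le\frac5{4G^2}-\frac2{(G+1)(G+2)}+\frac\omega2<0.$$

The derivatives in the other two powers are positive. The starting point is therefore stationary, and the user's rate is at most $2/G$, which can be made arbitrarily small.

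## VI. CONCLUSIONS

Dynamic pricing can be made truthful in the weights by running it for every possible declaration and reconciling the runs. In the worst case this is optimal up to polynomial factors. The conclusion is unconditional for price exchanges with general utilities, and holds under randomized SETH for the running time on single-antenna ICs with two weight levels.

The hard networks have polynomially large weights on the cooperative links and use inverse-polynomial accuracy. Our results do not address typical fading channels, or truthfulness on average over a prior on the weights.

## APPENDIX

### A. Proof of Proposition 1

The update maximizes over $\mathbf v\in\mathcal K$ the function

$$\phi(\mathbf v)=\sum_q\big[w_qu_q(\mathbf v_q,\mathbf x_{-q})-w_qu_q(\mathbf x)+\boldsymbol\pi_q^T\mathbf d_q\big]-\frac L2\|\mathbf d\|^2,\qquad\mathbf d=\mathbf v-\mathbf x.$$

Write $\mathbf g=\nabla U_{\mathbf w}(\mathbf x)$. The Lipschitz bounds and concavity in each user's own variable give

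$$\mathbf g^T\mathbf d-L\|\mathbf d\|^2\le\phi(\mathbf v)\le\mathbf g^T\mathbf d-\frac L2\|\mathbf d\|^2\le U_{\mathbf w}(\mathbf v)-U_{\mathbf w}(\mathbf x).$$

Take $\mathbf x'$ violating (2) and $\mathbf d=\frac\varepsilon{2LD^2}(\mathbf x'-\mathbf x)$. Then $\mathbf x+\mathbf d\in\mathcal K$, and the left-hand side is at least $\varepsilon^2/(4LD^2)$. The same bound holds for $\max\phi$, and hence for the increase of $U_{\mathbf w}$. At most $T-1$ such increases are possible. ∎

### B. Proof of Theorem 2

For each $\mathbf w$, every change of $\mathbf X(\mathbf w)$ strictly increases $U_{\mathbf w}(\mathbf X(\mathbf w))$. By Proposition 1, (S.1) changes each entry at most $T-1$ times. Step (S.2) uses only stored data. Thus at most $1+m^k(T-1)$ rounds are spent.

Only finitely many points are generated, and an entry never returns to an earlier point. The algorithm therefore stops, even for $\delta=0$.

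The final table is ε-stationary and does not depend on the declarations. Let user $q$ have true weight $w_q$ and change the declaration from $\mathbf w$ to $\mathbf w'$. Its utility net of payment is then $U_{\mathbf w}(\mathbf X(\mathbf w'))$. This is at most $U_{\mathbf w}(\mathbf X(\mathbf w))+\delta$, because (S.2) no longer applies. This proves (3).

For $\delta>0$, (S.2) changes each entry at most $\Delta/\delta$ times. After a change, only that entry and the $2k(m-1)$ ordered adjacent pairs containing it must be tested again. ∎

### C. Proof of Theorem 3

Selfish user $q$ controls $y_q\in[1,m]$. User $Q$ has weight 1 and controls $\xi\in[0,1]$. Let $\Gamma=4km$, $\Theta=2km\Gamma\ge32$, and $\psi(t)=\max\{1-4t,0\}^3$. For each $\mathbf z\in\mathcal W$ define a problem by

$$u_q=y_q+\Gamma\xi\quad(q\le k),\qquad u_Q=-\tfrac12\|\mathbf y\|^2+\Theta\,\xi\,\big(2\psi(\|\mathbf y-\mathbf z\|^2)-1\big).$$

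Each utility is $C^2$ and affine in its owner's variable. The values and the first two derivatives are bounded by polynomials in $k$ and $m$. We have

$$\partial_\xi U_{\mathbf w}=\Gamma\sum_{q\le k}w_q+\Theta(2\psi-1),\qquad\nabla_{\mathbf y}U_{\mathbf w}=\mathbf w-\mathbf y+4\Theta\xi\,|\psi'|\,(\mathbf z-\mathbf y).$$

Let $\mathcal B_{\mathbf z}$ be the open ball of radius $1/2$ about $\mathbf z$. These balls are disjoint. Two facts hold at $\frac1{40}$-stationary points.

1. For any $\mathbf w$, if $\mathbf y\notin\mathcal B_{\mathbf z}$ then $\partial_\xi U_{\mathbf w}\le-\Theta/2$. So (2) gives $\xi\le0.01$.
2. For $\mathbf w=\mathbf z$, testing (2) at $(\xi,\mathbf z)$ gives $\|\mathbf y-\mathbf z\|^2\le1/40$. Then $\psi>0.7$ and $\partial_\xi U_{\mathbf w}\ge0.4\,\Theta$, so $\xi\ge0.99$.

Go from $\mathbf z$ to $\mathbf w^*=(m,\dots,m)$ in at most $k$ steps, raising one weight in each. By 1-monotonicity, a step lowers $\Gamma\,\mathbb E\xi$ by at most $(m-1)+1$. Hence $\mathbb E\xi\ge0.99-km/\Gamma=0.74$ at $\mathbf w^*$. By Fact 1, the output at $\mathbf w^*$ has $\mathbf y\in\mathcal B_{\mathbf z}$ with probability at least $0.73$, for every $\mathbf z$.

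Fix the random bits and run the algorithm on $\mathbf w^*$ for up to $R$ rounds, answering as if $\psi\equiv0$. The $\mathbf y$-components of its queries, and of its output if there is one, meet at most $R+1$ balls. If $\mathcal B_{\mathbf z}$ is not among them, all the answers are correct for problem $\mathbf z$. The run on that problem is then identical, and its output misses $\mathcal B_{\mathbf z}$. Averaging over $\mathbf z$ and the random bits gives $0.73\le(R+1)/m^k$. ∎

### D. Proof of Proposition 6

Let $\kappa(I)=1/((1+I)(2+I))$, which is minus the derivative of $\ln(1+1/(1+I))$. Define

$$H(s,\mathbf y)=F(s,\mathbf y)+\sum_{i\le k}w_i\ln\Big(1+\frac1{1+I_i}\Big).$$

*Step 1: The network realizes $H$.* We claim that, when the toll and selfish links use full power,

$$|\partial_jU_{\mathbf w}-\partial_jH|\le\omega/2\quad\text{for every core link }j.\tag{5}$$

Put $A_j=\frac12\sum_lJ_{jl}x_l\le C$ and $\theta_j=A_j/\lambda+x_j/\lambda^2\le2C/\lambda$. The weighted rates contribute to $\partial_jU_{\mathbf w}$ as follows.

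- Link $j$ contributes $\lambda/(1+\theta_j)=\lambda-A_j-x_j/\lambda+\lambda\theta_j^2/(1+\theta_j)$. This is within $4C^2/\lambda$ of $\lambda-A_j$.
- The other core links contribute $-\sum_l\frac{J_{jl}x_l}{2(1+\theta_l)(1+A_l/\lambda)}$. This is within $3C^2/\lambda$ of $-A_j$.
- The toll link has interference $I\le C/\lambda^2$ and contributes $-2(\lambda-c_j)\kappa(I)$. Since $1-\frac32I\le2\kappa(I)\le1$, this is within $2C/\lambda$ of $c_j-\lambda$.

The sum is within $9C^2/\lambda=\omega/2$ of $c_j-2A_j=\partial_jF$. The selfish links contribute equally to $U_{\mathbf w}$ and $H$, so (5) follows.

*Step 2: Rounding.* All gains are at most $G$, and all weights are at most $2\lambda^3$. In absolute value, the first partial derivatives of the rates are thus at most $G$, and the second partial derivatives of $U_{\mathbf w}$ are at most $L_0=2Q\lambda^3G^2$.

Let $\mathbf p$ be ε-stationary. Obtain $\tilde{\mathbf p}$ by moving each coordinate that is within η of 0 or 1 to that endpoint. If $\tilde p_q>0$, then $p_q>\eta$, and (2) gives $\partial_qU_{\mathbf w}(\mathbf p)\ge-\eta$. Hence

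$$\partial_qU_{\mathbf w}(\tilde{\mathbf p})\ge-\eta-QL_0\eta\ge-\omega/2.$$

In the same way, $\tilde p_q<1$ implies $\partial_qU_{\mathbf w}(\tilde{\mathbf p})\le\omega/2$.

The toll and selfish links cause no interference, so for them $\partial_qU_{\mathbf w}\ge1/(G+n+2)>\omega$. They therefore use full power in $\tilde{\mathbf p}$. By (5), the core part $\mathbf x=(s,\mathbf y)$ of $\tilde{\mathbf p}$ satisfies

$$x_j>0\Rightarrow\partial_jH\ge-\omega,\qquad x_j<1\Rightarrow\partial_jH\le\omega.\tag{K}$$

In Steps 3–5, $(s,\mathbf y)$ denotes this rounded point. The derivatives are

$$\partial_sH=\Lambda\Big(\alpha-\frac12-\sum_vy_v\Big)-G\sum_iw_i\kappa(I_i),\tag{6}$$

$$\partial_vH=\Lambda(1-s)+\frac{b_v}{G^2}-\sum_iw_i\gamma_{iv}\kappa(I_i)-M\sum_{u\sim v}y_u.\tag{7}$$

If $\mathbf y=\mathbf 1_S$, then $\partial_sH\le-\Lambda/2$. By (K),

$$\mathbf y=\mathbf 1_S\ \Rightarrow\ s=0.\tag{8}$$

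*Step 3: If $s<1$, then $\mathbf y$ vanishes outside $S$.* Since $w_i\kappa(I_i)\le1$, (K) and (6) give

$$\sum_vy_v\ge\alpha-\frac12-\frac{kG+\omega}\Lambda\ge\alpha-0.7.$$

If $y_v>0$, then (K) and (7) give $M\sum_{u\sim v}y_u\le2\Lambda$, that is, $\sum_{u\sim v}y_u\le1/(20n)$. So no vertex with positive power has a neighbor in $S'=\{u:y_u>1/(20n)\}$. In particular, $S'$ is independent. Moreover $|S'|\ge\sum_vy_v-1/20>\alpha-1$, which forces $S'=S$. Every vertex outside the maximum independent set $S$ has a neighbor in $S$, and so has zero power.

*Step 4: Proof of (a).* If $s>1/2$, the jammer's power also exceeded $1/2$ before rounding, so $\mathbf p$ is jammed. Suppose that $s\le1/2$. By Step 3, the last sum in (7) vanishes for $v\in S$, and $\partial_vH\ge\Lambda/2-3k>\omega$. Thus $\mathbf y=\mathbf 1_S$, and $s=0$ by (8). So $\tilde{\mathbf p}=\mathbf p^\star$ and $\mathbf p$ is open.

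*Step 5: Proof of (b).* By Step 4 it suffices to exclude $s>1/2$. Suppose that $s>1/2$.

We first show that $\mathbf y$ vanishes outside $S$. For $s<1$ this is Step 3. For $s=1$ we have $I_i\le G+n$, so $\kappa(I_i)\ge(G+3n)^{-2}\ge G^{-2}(1-6n/G)$. For $v\notin S$,

$$\partial_vH\le\frac1{G^2}\Big(b_v-\rho_v+\frac{6n\rho_v}G\Big)\le\frac{-0.25+0.12}{\alpha G^2}<-\omega,$$

and (K) gives $y_v=0$.

Now let $v\in S$. By convexity, $s^{-2}\le1+6(1-s)$ on $[1/2,1]$. Together with $\kappa(I_i)\le(Gs)^{-2}$, this yields

$$\partial_vH\ge(1-s)\Big(\Lambda-\frac{6\rho_v}{G^2}\Big)+\frac{b_v-\rho_v}{G^2}\ge\frac1{4\alpha G^2}>\omega.$$

Hence $\mathbf y=\mathbf 1_S$, and (8) contradicts $s>1/2$.

*Step 6: Proof of (c).* At a jammed point, $r_i\le1/(1+G/2)\le2/G$. At an open point, $|r_i(\mathbf p)-r_i(\mathbf p^\star)|\le QG\eta\le\omega$. Finally, $r_i(\mathbf p^\star)=\bar r_i$ and $\sum_{v\in S}\gamma_{iv}\le1$. ∎

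### E. Proof of Theorem 4

We use two published results.

- If a randomized polynomial-time algorithm finds, with probability bounded away from zero, the solution of every uniquely satisfiable 3-CNF formula, then NP = RP [16].
- Randomized SETH is equivalent to its restriction to formulas promised to have at most one satisfying assignment [17].

Let Φ have $k$ variables and distinct clauses of width at most a constant $\ell$. Then $n$ is polynomial in $k$. Assign one selfish link to each variable. Let $\sigma_{iv}$ be $1$ if vertex $v$ sets variable $i$ to one, $-1$ if it sets it to zero, and $0$ otherwise. Let $n_1(v)$ and $n_0(v)$ count the ones and zeros of $v$. For each $h\in\{0,\dots,k\}$, build the network of Section IV-B with

$$\gamma_{iv}=\frac{1-\sigma_{iv}}{2\alpha},\qquad b_v=\frac{k+h+n_0(v)-2n_1(v)+\frac12}{2\alpha},\qquad G=100nkQ^a.$$

In case (b) take $a=0$. These choices satisfy $0\le\gamma_{iv}\le1/\alpha$ and $|b_v|\le2k/\alpha$. The size $B$ is polynomial in $k$, and the construction does not use a satisfying assignment.

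Run the algorithm on each of the $k+1$ networks with declaration $\mathbf w^*=(2,\dots,2)$. Round each output and check whether it encodes a satisfying assignment. We show that this finds $\mathbf z$ when $\mathbf z$ is the only solution.

Take $h=\sum_iz_i$ and consider the declaration $\mathbf w=\mathbf 1+\mathbf z$. Let $d_v$ be the number of variables on which $v$ disagrees with $\mathbf z$. Then $\sum_i\sigma_{iv}=n_1(v)-n_0(v)$ and $\sum_i\sigma_{iv}z_i=n_1(v)-d_v$. Therefore

$$2\alpha\rho_v=\sum_i(1+z_i)(1-\sigma_{iv})=k+h+n_0(v)-2n_1(v)+d_v,$$

so $\rho_v-b_v=(d_v-\frac12)/(2\alpha)$. Since $d_v=0$ exactly on $S$, Proposition 6(b) shows that the output at $\mathbf 1+\mathbf z$ is open.

Go from $\mathbf 1+\mathbf z$ to $\mathbf w^*$ in at most $k$ steps, raising one weight in each. By Proposition 6(a), every output on the way is open or jammed.

In case (a), a step from an open to a jammed output would take the moving user from a rate of at least $\ln\frac32-\omega>0.4$ to a rate of at most $2/G<0.1\,Q^{-a}$. This is excluded, so the output at $\mathbf w^*$ is open.

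In case (b), let $P(\mathbf w)$ be the probability of an open output. By Proposition 6(c), $|\mathbb E\,r_i-\bar r_iP(\mathbf w)|\le2/G$, where $\bar r_i>0.4$ does not depend on $\mathbf w$. Each step therefore lowers $P$ by at most

$$\frac1{0.4}\Big(\frac1{10k}+\frac4G\Big)\le\frac{0.35}k.$$

Hence $P(\mathbf w^*)\ge0.65$.

In both cases, $k+1$ calls find $\mathbf z$ with probability at least $0.65$, and an unsatisfiable formula is never accepted. Polynomial running time gives NP = RP by [16]. Running time $2^{(1-\beta)k}B^{O(1)}$ solves the promise problem in time $O(2^{(1-\beta/2)k})$ for every fixed $\ell$, which refutes randomized SETH by [17].

For the converse, Algorithm 1 with $\delta=1/(20k)$ is deterministic and $\frac1{10k}$-monotone, which gives (a) and (b). For (4), the bounds $L,D,\Delta$ are polynomial in $B$, and each best response is a scalar strongly concave maximization. Inverse-polynomial precision suffices. Evaluate the tests so that they accept every violation larger than ε or δ and none smaller than half of it, and round each update so that it keeps half of its guaranteed increase. The operation count of Theorem 2 then changes by a constant factor, and the total time is $2^kB^{O(1)}$. ∎

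### F. Proof of Theorem 5

Let Φ be a uniquely satisfiable 3-CNF formula. Build the network with one selfish link of weight 1, $G=100n$ and $b_v=3/(4\alpha)$. Consider two possible gain vectors for that link. The first is $\boldsymbol\gamma^0=\mathbf 0$. The second, $\boldsymbol\gamma^1$, equals $1/(2\alpha)$ on $S$ and $1/\alpha$ elsewhere. Let $\mathbf p^0$ and $\mathbf p^1$ be the outputs for these reports. By Proposition 6(b), $\mathbf p^1$ is always open.

Let $\chi(\mathbf p)=r_1(\mathbf p;\boldsymbol\gamma^0)-r_1(\mathbf p;\boldsymbol\gamma^1)$. Adding the truthfulness inequalities for the two gain vectors cancels the payments and gives

$$\mathbb E\chi(\mathbf p^0)\ge\mathbb E\chi(\mathbf p^1)-0.1.$$

By Proposition 6(c), χ is within $2\omega$ of $\ln2-\ln\frac53=\ln\frac65$ at open points, and $\chi\le2/G\le0.02$ at jammed points. If $P$ is the probability that $\mathbf p^0$ is open, Proposition 6(a) gives

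$$P\ln\tfrac65+0.02\ge\ln\tfrac65-2\omega-0.1.$$

Since $\omega\le1/160000$, we get $P>1/3$. The report $\boldsymbol\gamma^0$ requires no knowledge of $S$. One call therefore finds the satisfying assignment with probability above $1/3$, and NP = RP by [16]. ∎
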